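\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\CONGEST}{\textsc{congest}}
\newcommand{\CONGESTB}{\textsc{congest}$_B$}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\hop}{\operatorname{hop}}

\title{Bandwidth--Round Tradeoffs for Directed and Weighted\\ All Pairs Shortest Path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a network with $n$ nodes and diameter $D$ whose links carry $B=b\log n$ bits per round, $b\ge 1$. Olivetti proved that the All Pairs Shortest Path problem (APSP) takes $O(D+n/b)$ rounds if the graph is unweighted and undirected. We extend this theorem to directed and to weighted graphs, where the speedup is in general only about $\sqrt b$.

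For directed graphs with polynomially bounded integer weights and no negative cycle, we compute exact APSP with high probability in $O(D+n/\sqrt b+(n/b)\log^2 n)$ rounds. For unweighted directed graphs, $O(D+n/\sqrt b)$ rounds suffice deterministically. We prove that $\Omega(D+n/\sqrt b)$ rounds are necessary when $D\ge n^{\epsilon}$ for a fixed $\epsilon>0$. For such diameters the deterministic algorithm is therefore optimal up to a constant factor, and so is the randomized one if $b\ge\log^4 n$. For undirected graphs with nonnegative weights and $D\ge 4\lceil\log n\rceil$, we also characterize the randomized complexity of every constant approximation ratio at every bandwidth, up to polylogarithmic factors, in terms of the density of bipartite graphs of large girth.
\end{abstract}

\section{Introduction}
\subsection{Context}
In the \CONGESTB\ model, neighboring nodes exchange $B$ bits in each synchronous round. Most algorithms are designed for $B=\Theta(\log n)$. Olivetti~\cite{Oli} asked how much faster a task becomes when $B$ grows, and which bandwidth brings its complexity down to $O(D)$. He called a problem \emph{bandwidth efficient} if the speedup is linear, and \emph{bandwidth sensitive} if there is a sublinear speedup. Writing $b=\lfloor B/\log n\rfloor$, his first theorem solves APSP in unweighted undirected graphs in $O(D+n/b)$ rounds, so this problem is bandwidth efficient.

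His proof uses the fact that every shortest path has at most $D$ edges. With weights or directions, a shortest path may have $\Theta(n)$ edges even when $D$ is small, and larger messages do not travel along such a path any faster. For instance, the $\widetilde O(n)$-round algorithm of Bernstein and Nanongkai~\cite{BN} for exact weighted APSP performs explorations that last $n$ rounds at any bandwidth. The known lower bounds, $\Omega(n/B)$ and $\widetilde\Omega(\sqrt{n/B})$, are much smaller. Our goal is to find the actual tradeoff.

\subsection{Our Results}
Throughout, $B\ge\log n$, weights are polynomially bounded integers, and there is no negative cycle. Let $S$ be the least number such that every finite distance is attained by a path with at most $S$ arcs. For exact APSP we prove the following.
\begin{itemize}
\item Unweighted directed graphs can be solved deterministically in $O(D+n/b+\min\{S,n/\sqrt b\})$ rounds, and so can weighted graphs if $b\ge n$ (Theorem~\ref{thm:dir}). An unweighted undirected graph has $S=D$, so this contains the theorem of~\cite{Oli}.
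\item Weighted directed graphs can be solved, with high probability, in
\[
O\Bigl(D+\frac{n\log^2 n}{b}+\min\Bigl\{S\log n,\ \frac{n}{\sqrt b}\Bigr\}\Bigr)
\]
rounds (Theorem~\ref{thm:weighted}).
\item Every algorithm needs $\Omega(D+n/\sqrt b)$ rounds if $D\ge n^\epsilon$ for a fixed $\epsilon>0$, and $\widetilde\Omega(D+n/\sqrt b)$ rounds if $D\ge4\lceil\log n\rceil$. Directions alone, or weights alone, force these bounds (Theorem~\ref{thm:lb}).
\end{itemize}
Hence, for $b\ge\log^4 n$ and $D\ge n^\epsilon$, the randomized complexity of exact weighted APSP is
\[
\Theta\Bigl(D+n\sqrt{\tfrac{\log n}{B}}\Bigr),
\]
with no logarithmic gap. The problem is thus bandwidth sensitive. This also answers the question of~\cite{Oli} about $O(D)$ rounds: for $n^\epsilon\le D\le n/\log^2 n$, the bandwidth needed is $\Theta(n^2\log n/D^2)$.

We then ask whether approximation restores a linear speedup on undirected graphs with nonnegative weights. Let $z_t(n,k)$ be the largest number of edges of a bipartite graph with sides of sizes $n$ and $k$ and no cycle of length at most $2t$, and let
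\begin{equation}\label{eq:tau}
\tau_t(n,B)=\min_{k\in\{1,\dots,n\}}\Bigl(\frac nk+\frac{z_t(n,k)}{B}\Bigr).
\end{equation}
For $D\ge4\lceil\log n\rceil$, every integer $1\le t\le n$ and every ratio $2t-1\le\alpha<2t+1$, the randomized complexity of $\alpha$-approximate APSP is $\widetilde\Theta(D+\tau_t(n,B))$ (Theorems~\ref{thm:apx} and~\ref{thm:apxlb}). The order of $z_t$ is not known for all $t$, but both of our bounds are in terms of $z_t$ itself, so no girth conjecture is needed. In particular (Corollary~\ref{cor}), the complexity is
\begin{itemize}
\item $\widetilde\Theta(D+n/\sqrt B)$ for $1\le\alpha<3$;
\item $\widetilde\Theta(D+n/B+n^{3/4}/\sqrt B)$ for $3\le\alpha<5$, a linear speedup up to $B=\sqrt n$;
\item $\widetilde\Theta(D+n/B)$ for $\alpha=2\lceil\log n\rceil-1$.
\end{itemize}
All three are $\widetilde\Theta(n)$ when $B=\Theta(\log n)$, so these differences appear only with larger messages.

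\section{Related Work}
For unweighted undirected graphs, Holzer and Wattenhofer~\cite{HW} gave the $O(n)$-round APSP algorithm on which~\cite{Oli} builds. Frischknecht et al.~\cite{FHW} proved a lower bound of $\Omega(n/B)$, and Hua et al.~\cite{Hua} announced a matching $O(D+n/B)$ algorithm. We claim no improvement for that case.

For weighted graphs and $B=\Theta(\log n)$, a $(1+o(1))$-approximation takes $\widetilde\Theta(n)$ rounds~\cite{Nan}. The exact problem was solved in $\widetilde O(n^{5/3})$ rounds by Elkin~\cite{Elk}, in $\widetilde O(n^{5/4})$ rounds by Huang et al.~\cite{HNS}, and in $\widetilde O(n)$ rounds by Bernstein and Nanongkai~\cite{BN}. Censor-Hillel et al.~\cite{CKP} proved that it needs $\Omega(n)$ rounds.

Less is known for larger messages. Broadcasting the whole graph takes $O(D+n^2/b)$ rounds. Elkin~\cite{Elk} analyzed his algorithms for all $b\le n$; for $b$ close to $n$ and small $D$ he obtains $\widetilde O(\sqrt n)$ rounds for one source, within which Theorem~\ref{thm:dir} handles all sources. One can also run $b$ copies of an algorithm for $\sigma=n/b$ sources. Randomized $\widetilde O(D+\sqrt{n\sigma})$ bounds are known for approximate distances when $\sigma$ is large~\cite{EN}, and for unweighted directed graphs when $\sigma\ge n^{1/3}$~\cite{MR}. They give $\widetilde O(D+n/\sqrt b)$ for those two variants, in the latter case for $b\le n^{2/3}$. We know of no earlier APSP lower bound of order $n/\sqrt b$.

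Several of our tools have close predecessors. Section~\ref{sec:weighted} builds on the random filtered broadcast of~\cite{BN}, from which we also take the notion of hop-accurate estimates. That procedure requires exact distances from the intermediate nodes, and its duration depends on the number of hops of their shortest paths. Ours works with inexact tables and a prescribed hop limit. The PRAM algorithm of Lifshitz~\cite{Lif} also increases the hop bound geometrically with inexact tables, and it discards intermediate nodes by the same comparison and tie-breaking as we do. It bounds total work, whereas we have to bound the load of each link. For this we also use random delays~\cite{LMR}, as do~\cite{Nan,Oli}.

Section~\ref{sec:apx} uses a sampled skeleton~\cite{UY} and broadcasts a spanner of it, an idea of Lenzen and Patt-Shamir~\cite{LPS}. We find the spanner by sampling and filtering in the style of~\cite{LMSV}. Our lower-bound network and its moving cut follow~\cite{PR,DHK}. Chang et al.~\cite{Cha} attached a bipartite graph to such a network in a lower bound for replacement paths. Encoding information in subgraphs of a graph of large girth is standard for distance oracles~\cite{TZ}, and Kuhn and Schneider~\cite{KS} combined it with long paths in the hybrid model.

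\section{Model and Definitions}\label{sec:model}
The network is a connected simple graph $G=(V,E)$ with $n\ge2$ nodes and unweighted diameter $D$. Nodes have distinct $O(\log n)$-bit identifiers and unbounded local computation. In each round, at most $B\ge\log n$ bits cross each edge in each direction. We write $\log$ for $\log_2$ and set $b=\lfloor B/\log n\rfloor$. A \emph{word} has $O(\log n)$ bits, so $O(b)$ words cross an edge in $O(1)$ rounds. The notation $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hides factors polylogarithmic in $n$. \emph{With high probability} (w.h.p.) means with failure probability at most any prescribed inverse polynomial in $n$. The constant $\gamma\ge24$ is chosen large enough to achieve this.

\paragraph{The problem.}
Each edge $\{u,v\}$ carries one or both of the arcs $(u,v)$ and $(v,u)$. Each arc $e$ has an integer weight $w(e)$ with $|w(e)|\le n^{O(1)}$, known to both endpoints, and no directed cycle has negative weight. Directions do not restrict communication. An instance is \emph{unweighted} if all weights are $1$. It is \emph{undirected} if every edge carries both arcs with the same nonnegative weight. In APSP each node $v$ outputs the distance $\dist(s,v)$ from every node $s$. An $\alpha$-approximation outputs a value between $\dist(s,v)$ and $\alpha\dist(s,v)$ instead.

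\paragraph{Broadcast.}
In $O(D)$ rounds the nodes build a BFS tree, learn $n$ and a number $D'$ with $D\le D'\le2D$, and agree on a common starting round~\cite{Pel}. Any $m$ words held by the nodes can then be made known to everybody in $O(D+m/b)$ rounds: number the words using the tree, split them evenly into $b$ classes, and run the usual pipelined upcast and broadcast~\cite{Pel} for all classes in parallel. In particular we may assume, at a cost of $O(D+n/b)$ rounds, that all identifiers are known to all nodes.

\paragraph{Hops.}
If $\dist(s,v)<\infty$, let $\hop(s,v)$ be the least number of arcs of a minimum-weight path from $s$ to $v$. Thus $S$ is the largest value of $\hop$. Give each arc the \emph{length} $w'(e)=n\,w(e)+1$, and let $d$ be the distance under $w'$. From now on, \emph{shortest} refers to $w'$. All cycles have positive length, so shortest walks are simple and have fewer than $n$ arcs. Therefore
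\[
d(s,v)=n\dist(s,v)+\hop(s,v),
\]
which gives $\hop(s,v)=d(s,v)\bmod n$ and $\dist(s,v)=\lfloor d(s,v)/n\rfloor$. It suffices to compute $d$. Every shortest path from $s$ to $v$ has exactly $\hop(s,v)$ arcs, and hence
\begin{equation}\label{eq:hops}
d(s,u)+d(u,v)=d(s,v)<\infty\quad\Longrightarrow\quad\hop(s,u)+\hop(u,v)=\hop(s,v).
\end{equation}

\paragraph{Tables.}
A \emph{table} consists of values $\delta(s,v)\in\mathbb Z\cup\{\infty\}$ with $\delta(s,v)\ge d(s,v)$, where $\delta(s,v)$ fits in a word and is stored at $v$. It is \emph{$h$-accurate} if $\delta(s,v)=d(s,v)$ whenever $\hop(s,v)\le h$. The input provides a $1$-accurate table. An $h$-accurate \emph{reverse table} is defined in the same way, except that the entry for $(s,v)$ is stored at $s$. It is obtained by computing a table for the instance with all arcs reversed.

A table with zero diagonal equals $d$ if and only if $\delta(s,v)\le\delta(s,u)+w'(u,v)$ for every $s$ and every arc $(u,v)$, by induction along shortest paths. We call this check the \emph{test}. It consists of an exchange between neighbors, in $O(\lceil n/b\rceil)$ rounds, followed by a conjunction over the BFS tree, in $O(D)$ rounds. Finally, we set $h^*=\lceil n/\sqrt b\,\rceil$.

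\section{Directed All Pairs Shortest Path}\label{sec:dir}
This section gives the deterministic algorithm. It explores the graph for at most $h^*$ hops and resolves all longer paths with one global broadcast.

\begin{theorem}\label{thm:dir}
In the \CONGESTB\ model, APSP on unweighted directed instances can be solved deterministically in $O(D+n/b+\min\{S,n/\sqrt b\})$ rounds. If $b\ge n$, the same holds for weighted directed instances.
\end{theorem}

Long paths are usually handled through a common set of nodes that hits all of them~\cite{UY}, which costs a logarithmic factor. We avoid that factor by letting each source choose its own set, namely its smallest level. The next lemma holds for weighted instances too.

\begin{lemma}\label{lem:long}
Let $1\le h\le n$. Given an $h$-accurate table $\delta$ and an $h$-accurate reverse table $\bar\delta$, APSP can be solved deterministically in $O(D+n^2/(hb))$ rounds.
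\end{lemma}

\begin{proof}
For $j=1,\dots,h$, node $s$ forms the set of nodes $u$ with $\bar\delta(s,u)<\infty$ and $\bar\delta(s,u)\bmod n=j$. These $h$ sets are disjoint, so one of them has at most $n/h$ elements. Call it $L_s$ and call its index $j_s$. Node $s$ broadcasts $(s,u,\bar\delta(s,u))$ for all $u\in L_s$. There are at most $n^2/h$ triples in total, which gives the stated time.

Every node now knows the directed graph $H$ that has an arc $(s,u)$ of length $\bar\delta(s,u)$ for each triple. Let $d_H$ be its distance function. Node $v$ computes, for every $s$,
\[
f(s,v)=\min_{u\in V}\bigl(d_H(s,u)+\delta(u,v)\bigr).
\]
By the triangle inequality, $d_H\ge d$ and $f\ge d$. For reachable pairs we prove $f(s,v)\le d(s,v)$ by induction on $\hop(s,v)$. If $\hop(s,v)\le h$, take $u=s$. Otherwise, let $s'$ be the node reached after $j_s$ arcs of a shortest path from $s$ to $v$. Then $\hop(s,s')=j_s\le h$, so $\bar\delta(s,s')=d(s,s')$ and $s'\in L_s$. Since $\hop(s',v)<\hop(s,v)$, we get $f(s,v)\le d(s,s')+f(s',v)=d(s,v)$.
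\end{proof}

For short paths we use the pipelining of Lenzen and Peleg~\cite{LP}. We include its proof because we need it for directed graphs.

\begin{lemma}\label{lem:bfs}
If the instance is unweighted, or if $b\ge n$, an $h$-accurate table can be computed deterministically in $O(h+n/b)$ rounds, for any $1\le h\le n$.
\end{lemma}

\begin{proof}
If $b\ge n$, run $h$ iterations of Bellman--Ford from all sources in parallel.

In the unweighted case, split the sources into $b$ groups of size at most $\lceil n/b\rceil$, and give each group one word per edge and round. Fix a group. Node $v$ keeps a pair $(j,s)$ for each source $s$ it has heard of, where $j$ is the best known upper bound on $\dist(s,v)$. A source $s$ starts with $(0,s)$, and receiving $(j,s)$ yields the bound $j+1$. In each round, $v$ sends along its outgoing arcs the lexicographically smallest of its current pairs that it has not sent yet.

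Call $(\dist(s,v),s)$ a \emph{true pair} of $v$ if $\dist(s,v)<\infty$. We claim that if $(j,s)$ is the $r$-th smallest true pair of $v$, then $v$ sends it by round $j+r$. This is clear for $j=0$, and we use induction on $j+r$. Let $u$ precede $v$ on a shortest path from $s$. A source whose true pair at $u$ is smaller than $(j-1,s)$ has a true pair at $v$ smaller than $(j,s)$. So $(j-1,s)$ has rank at most $r$ at $u$, and $v$ holds $(j,s)$ after round $j+r-1$. By then $v$ has also sent all its smaller true pairs. Any current pair smaller than $(j,s)$ belongs to a source whose true pair is among these, so it is that true pair. Hence $(j,s)$ is sent in round $j+r$ at the latest.

After $h+\lceil n/b\rceil$ rounds, $v$ sets $\delta(s,v)=(n+1)j$ for each pair $(j,s)$ it holds, and $\delta(s,v)=\infty$ for the other sources.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dir}]
For $i=0,1,\dots$, apply Lemma~\ref{lem:bfs} with $h=\min\{h^*,2^i(D'+\lceil n/b\rceil)\}$ and run the test. Stop when the test succeeds or $h=h^*$. An attempt costs $O(h+D+n/b)$ rounds, and the test succeeds once $h\ge S$. The total is therefore $O(D+n/b+\min\{S,h^*\})$. If the last test fails, then $S>h^*$. In that case compute an $h^*$-accurate reverse table and apply Lemma~\ref{lem:long}, in $O(D+n/\sqrt b)$ further rounds.
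\end{proof}

\section{Weighted All Pairs Shortest Path}\label{sec:weighted}
We now allow weights at every bandwidth.

\begin{theorem}\label{thm:weighted}
In the \CONGESTB\ model, exact APSP on weighted directed instances can be solved w.h.p.\ in $O\bigl(D+(n/b)\log^2n+\min\{S\log n,\,n/\sqrt b\}\bigr)$ rounds. For $b\ge\log^4n$ this is $O(D+n/\sqrt b)$.
\end{theorem}

By Lemma~\ref{lem:long}, it is enough to compute $h^*$-accurate tables. Bellman--Ford may send $nh^*$ words over one edge, which is too many when $b$ is much smaller than $n$. We increase the accuracy in stages instead.

\begin{lemma}\label{lem:stage}
Let $b\ge\log n$ and $1\le\ell\le n$. Put $\rho=\max\{2,\ell b/n\}$ and $p^*=\min\{1,\gamma\ln n/\ell\}$. An $\ell$-accurate table can be turned into a $\lceil3\ell/2\rceil$-accurate table, w.h.p., in $O(I(\ell+n/b))$ rounds, where $I\le1+\log(np^*)/\log\rho$. The largest absolute value of a finite entry at most doubles.
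\end{lemma}

We describe the procedure first. The given table $\delta$ stays fixed until the end. The \emph{candidates} for a source $s$ are the nodes of
\[
K_s=\{c:\ \delta(s,c)<\infty,\ \ \lceil\ell/2\rceil\le(\delta(s,c)\bmod n)\le\ell\}.
\]
Each node knows for which sources it is a candidate. The \emph{key} of $c\in K_s$ at a node $v$ is
\[
\kappa_s(c,v)=\bigl(\delta(s,c)+\delta(c,v),\ c\bigr).
\]
Keys are compared lexicographically, with nodes ordered by identifier. Node $v$ can compute $\kappa_s(c,v)$ from the \emph{token} $(s,c,\delta(s,c))$. It keeps a \emph{threshold} $x_s(v)$ for each $s$, initially larger than every key.

Let $p_i=\min\{p^*,\rho^i/n\}$, and let $I\ge1$ be the least positive index with $p_I=p^*$. Then $p_0=1/n$, $p_i\le\rho p_{i-1}$, and $I$ obeys the stated bound. Let $\Delta=\lceil\rho n/b\rceil=O(\ell+n/b)$. For $i=1,\dots,I$ we run a \emph{pass} of $\Delta+\ell$ steps:
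\begin{enumerate}
\item Each pair $(s,c)$ with $c\in K_s$ is \emph{sampled} by $c$ with probability $p_i$ and given a uniform delay in $\{1,\dots,\Delta\}$. All choices are independent. If the pair is sampled, its token appears at $c$ just before the step given by the delay.
\item When a token first reaches a node $v$ in this pass (including $v=c$), the node \emph{accepts} it if $\kappa_s(c,v)<x_s(v)$. An accepted token that has traveled fewer than $\ell$ arcs is sent in the next step along all arcs leaving $v$, with a hop counter. Later copies are ignored.
\item After the last step, $v$ lowers $x_s(v)$ to the smallest key it accepted for $s$, if there is one.
\end{enumerate}
After pass $I$, node $v$ replaces $\delta(s,v)$ by the first component of $x_s(v)$, if it accepted some token for $s$ and that component is smaller.

Thresholds do not change during a pass, so the tokens of a pass do not affect each other. This allows us to bound the congestion although $\delta$ need not satisfy the triangle inequality.

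\begin{proof}[Proof of Lemma~\ref{lem:stage}]
We analyze the procedure with no limit on the number of tokens sent in a step. We show that w.h.p.\ it is correct and no node sends more than $\gamma b$ tokens in a step. It can then be run with $O(1)$ rounds per step, which gives the stated time.

\emph{Correctness.} Every new entry has the form $\delta(s,c)+\delta(c,v)$. So it is at least $d(s,v)$, and the claim on absolute values holds. It remains to consider a pair with $\ell<\hop(s,v)\le\ell+\lceil\ell/2\rceil$.

Call $c\in K_s$ a \emph{witness} if $\delta(s,c)+d(c,v)=d(s,v)$. The nodes at positions $\lceil\ell/2\rceil,\dots,\ell$ of a shortest path from $s$ to $v$ are witnesses, and there are at least $\ell/2$ of them. The probability that none of them is sampled for $s$ in pass $I$ is at most $(1-p^*)^{\ell/2}\le n^{-\gamma/2}$. So assume that some witness is sampled. Let $c$ be the smallest witness sampled for $s$ in any pass, and let $i$ be the first pass in which it is sampled.

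The triangle inequality for $d$ gives $\delta(s,c)=d(s,c)$. As $c\in K_s$, we get $\hop(s,c)\ge\lceil\ell/2\rceil$, and so $\hop(c,v)\le\ell$ by~\eqref{eq:hops}. Let $P$ be a shortest path from $c$ to $v$, and let $u$ be a node of $P$. Then $\delta(c,u)=d(c,u)$ by $\ell$-accuracy. Since $c$ and $u$ lie in this order on a shortest path from $s$ to $v$, we have $\kappa_s(c,u)=(d(s,u),c)$.

Suppose that $x_s(u)\le\kappa_s(c,u)$ at the start of pass $i$. Then $x_s(u)=\kappa_s(c',u)$ for some $c'$ sampled in an earlier pass, and $c'\ne c$ by the choice of $i$. The first component of this key is at least $d(s,u)$. Hence it equals $d(s,u)$, and $c'<c$. But then
\[
d(s,v)\le\delta(s,c')+d(c',v)\le\delta(s,c')+\delta(c',u)+d(u,v)=d(s,u)+d(u,v)=d(s,v).
\]
So $c'$ is a smaller sampled witness, a contradiction. Thus every node of $P$ accepts the token of $c$ in pass $i$, and $v$ ends with the entry $d(s,v)$. A union bound covers all pairs.

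\emph{Surviving candidates.} Let $A_i(s,v)$ be the set of $c\in K_s$ for which some path from $c$ to $v$ with at most $\ell$ arcs has $\kappa_s(c,u)<x_s(u)$ at all of its nodes $u$, at the start of pass $i$. This set is determined before the pass. A token performs a breadth-first search of depth $\ell$ through the nodes where its key is below the threshold. So the tokens for $s$ that $v$ accepts in pass $i$ are exactly those of the sampled members of $A_i(s,v)$. We claim that w.h.p., for all $v$ and $1\le i\le I$,
\begin{equation}\label{eq:alive}
\sum_{s\in V}|A_i(s,v)|\le\frac{4n}{p_{i-1}}.
\end{equation}
For $i=1$ the sum is at most $n^2=n/p_0$. For the later passes, fix $v$ and condition on everything before pass $i$. Sort $A_i(s,v)$ by the keys at $v$. Let $Y_s$ be the number of its members that precede the first one sampled in pass $i$, with $Y_s=|A_i(s,v)|$ if none is sampled.

Thresholds never increase, so $A_{i+1}(s,v)\subseteq A_i(s,v)$. The key of the first sampled member becomes the threshold of $v$, so $|A_{i+1}(s,v)|\le Y_s$. The variables $Y_s$ are independent, and $\Pr[Y_s\ge y]\le e^{-p_iy}$ for all $y\ge0$. Thus $p_iY_s$ is stochastically dominated by an exponential variable of mean $1$, and $\mathbb E[e^{p_iY_s/2}]\le2$. By Markov's inequality,
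\[
\Pr\Bigl[\sum_sY_s>4n/p_i\Bigr]\le2^ne^{-2n}\le e^{-n}.
\]
A union bound proves~\eqref{eq:alive}.

\emph{Congestion.} Fix a node $v$ and a step of pass $i$, and condition on a history before the pass that satisfies~\eqref{eq:alive}. For $c\in A_i(s,v)$, this history determines how many steps the token of $(s,c)$ needs to reach $v$. So $v$ sends that token in the fixed step only if the pair is sampled and its delay has one specific value. These events are independent, and each has probability at most $p_i/\Delta$. Their expected number is at most
\[
\frac{4n}{p_{i-1}}\cdot\frac{p_i}{\Delta}\le\frac{4\rho n}{\Delta}\le4b.
\]
A sum $X$ of independent indicators satisfies $\Pr[X\ge R]\le2^{-R}$ for $R\ge6\,\mathbb E X$. Hence $v$ sends more than $\gamma b$ tokens with probability at most $2^{-\gamma b}\le n^{-\gamma}$. There are $O(n\log n)$ steps in all, so a union bound over nodes and steps finishes the proof.
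\end{proof}

A stage can have $\Theta(\log n)$ passes. The choice of $\rho$ ensures that the longest stages have only a constant number of them.

\begin{proof}[Proof of Theorem~\ref{thm:weighted}]
Assume first that $b\ge\log n$. Starting from the input table, apply Lemma~\ref{lem:stage} with $\ell_0=1$ and $\ell_{j+1}=\lceil3\ell_j/2\rceil$ for as long as $\ell_j<h^*$. There are $O(\log n)$ stages, so all entries still fit in a word. Stage $j$ has $I_j=O(\log n)$ passes, and the total time is
\begin{equation}\label{eq:total}
O\Bigl(\frac{n\log^2n}{b}+\sum_jI_j\ell_j\Bigr).
\end{equation}
Write $\ell_j=n/(y_j\sqrt b)$. Then $y_j>1$, because the integer $\ell_j$ is smaller than $h^*$. In stage $j$ we have $\rho=\max\{2,\sqrt b/y_j\}$ and $np^*\le\gamma y_j\sqrt b\,\ln n\le\gamma y_jb^{3/2}$.
\begin{itemize}
\item If $y_j\le b^{1/4}$, then $\rho\ge\max\{2,b^{1/4}\}$ and $np^*\le\gamma b^{7/4}$, so $I_j=O(1)$.
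\item If $y_j>b^{1/4}$, then $np^*\le\gamma y_j^7$, so $I_j=O(1+\log y_j)$.
\end{itemize}
Since $y_j\ge\frac32y_{j+1}$, it follows that
\[
\sum_jI_j\ell_j=O\Bigl(\frac n{\sqrt b}\sum_j\frac{1+\log y_j}{y_j}\Bigr)=O\Bigl(\frac n{\sqrt b}\Bigr).
\]
We compute a reverse table in the same way and apply Lemma~\ref{lem:long} with $h=h^*$. This solves APSP in $O(D+(n/b)\log^2n+n/\sqrt b)$ rounds, as required when $S>h^*$.

To stop early when $S\le h^*$, run the test on the input table and after each forward stage. The exchanges between neighbors fit within~\eqref{eq:total}. The conjunctions are computed in the background while the later stages proceed. There are $O(\log n)$ of them, so together they need one extra word per tree edge and round, and each finishes in $O(D)$ rounds. The nodes stop as soon as a test succeeds. They start on the reverse table only after all tests have failed. If $S\le h^*$, then w.h.p.\ the table is exact after the stages with $\ell_j<S$. Over these stages the sum in~\eqref{eq:total} is both $O(S\log n)$ and $O(n/\sqrt b)$.

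Finally, let $b<\log n$. The algorithm for $b'=\lceil\log n\rceil$ takes $O(n\log n)$ rounds, as $D<n$. Each of its rounds can be simulated in $O((\log n)/b)$ rounds, for a total of $O((n/b)\log^2n)$.
\end{proof}

\section{Approximate All Pairs Shortest Path}\label{sec:apx}
In this section the instance is undirected, and we reduce the size of the global broadcast by allowing some stretch. The function $z_t$ is nondecreasing in both arguments, and $z_t(n,k)\ge z_t(n,1)=n$. Splitting the two sides into blocks shows that
\begin{equation}\label{eq:sub}
z_t(xm,yk)\le xy\,z_t(m,k)\qquad\text{for all positive integers }x,y,m,k.
\end{equation}

\begin{theorem}\label{thm:apx}
For every integer $1\le t\le n$, a $(2t-1)$-approximation of APSP on undirected instances can be computed w.h.p.\ in $\widetilde O(D+\tau_t(n,B))$ rounds in the \CONGESTB\ model. The hidden factors do not depend on $t$.
\end{theorem}

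In a graph with nonnegative weights, say that an edge set $F$ \emph{spans} an edge $e$ if $F$ contains a path between the endpoints of $e$ of weight at most $2t-1$ times that of $e$. If $F$ spans every edge, it preserves all distances up to a factor $2t-1$.

\begin{lemma}\label{lem:spanner}
Let $H$ be a graph with nonnegative weights and at most $n^2$ edges, each described by a word held by one node of $G$. Suppose that all nodes know an integer $Z\ge1$ such that every subgraph of $H$ without cycles of length at most $2t$ has at most $Z$ edges. Then w.h.p., in $\widetilde O(D+Z/b)$ rounds, all nodes learn a set $F\subseteq E(H)$ that spans every edge of $H$.
\end{lemma}

\begin{proof}
Every set $R\subseteq E(H)$ has a subset $F_R$ of at most $Z$ edges that spans all of $R$. This is the greedy spanner~\cite{ADD}: scan $R$ by nondecreasing weight and keep each edge that is not yet spanned. No cycle of length at most $2t$ is kept, since its last edge would have been spanned by the others.

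Start with $F=\emptyset$ and repeat the following. Let $U$ be the set of edges not spanned by $F$. The holder of an edge can tell whether it is in $U$, so $|U|$ is computed in $O(D)$ rounds. Stop if $U$ is empty. Otherwise sample each edge of $U$ independently with probability $p=\min\{1,\gamma Z\ln n/|U|\}$, broadcast the sample $R$, and add it to $F$. W.h.p.\ $|R|=O(Z\log n)$.

If $p=1$, then $U$ becomes empty. Otherwise, call $X\subseteq U$ \emph{bad} if $|X|\le Z$ and $X$ fails to span more than half of the edges of $U$. A fixed bad set spans all of $R$ only if none of those edges is sampled, which has probability at most $e^{-p|U|/2}=n^{-\gamma Z/2}$. There are at most $(n^2+1)^Z\le n^{3Z}$ bad sets. So w.h.p.\ $F_R$ is not bad, and $|U|$ drops by at least half. Hence $O(\log n)$ iterations suffice.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:apx}]
Each node finds the least minimizer $k$ of~\eqref{eq:tau} by exhaustive search and sets $h=\lceil n/k\rceil$. Repeated use of Lemma~\ref{lem:stage} gives an $h$-accurate table $\delta$ in $\widetilde O(h+n/b)$ rounds. If $b<\log n$, we simulate $b'=\lceil\log n\rceil$ as before. Put $\lambda(s,v)=\lfloor\delta(s,v)/n\rfloor$. This is at least $\dist(s,v)$, with equality if $\hop(s,v)\le h$.

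Fix a shortest path for every pair. Let each node join a set $C$ independently with probability $\min\{1,\gamma\ln n/h\}$, and broadcast $C$. W.h.p.\ $1\le|C|=O(k\log n)$, and any $h$ consecutive nodes of any of the fixed paths include a member of $C$.

Let $H$ be the bipartite graph whose sides are $V$ and a copy $\{\hat c:c\in C\}$ of $C$. It has an edge $\{s,\hat c\}$ of weight $\lambda(s,c)$ whenever this value is finite, and $c$ holds that edge. In particular $\{c,\hat c\}$ has weight $0$. By~\eqref{eq:sub}, Lemma~\ref{lem:spanner} applies with $Z=\lceil|C|/k\rceil z_t(n,k)$. With the resulting set $F$, node $v$ outputs
\[
\min\Bigl\{\lambda(s,v),\ \min_{c\in C}\bigl(\dist_F(s,\hat c)+\lambda(c,v)\bigr)\Bigr\}.
\]
Since $\dist$ is symmetric and satisfies the triangle inequality, the output is at least $\dist(s,v)$. It is exact if $\hop(s,v)\le h$. Otherwise, let $c_1,\dots,c_r$ be the members of $C$ on the fixed path from $s$ to $v$, in order. Consecutive nodes of $s,c_1,\dots,c_r,v$ are at most $h$ hops apart. So the walk $s,\hat c_1,c_1,\hat c_2,\dots,\hat c_r$ in $H$ has weight $\dist(s,c_r)$, and $\lambda(c_r,v)=\dist(c_r,v)$. The output is thus at most $(2t-1)\dist(s,c_r)+\dist(c_r,v)\le(2t-1)\dist(s,v)$.

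The time is $\widetilde O(D+h+n/b+z_t(n,k)/b)$. Since $z_t(n,k)\ge n$, this is $\widetilde O(D+\tau_t(n,B))$.
\end{proof}

\section{Lower Bounds}\label{sec:lb}
We now prove the matching lower bounds. They concern the worst-case number of rounds of algorithms that succeed with probability at least $2/3$ on every $n$-node instance of the stated kind whose network has diameter at most $D$. Here $D<n$, and $n$ is sufficiently large.

\begin{theorem}\label{thm:lb}
Exact APSP requires $\Omega(D+n/\sqrt{B\log n})$ rounds if $D\ge4\lceil\log n\rceil$. For every fixed $0<\epsilon<1$, it requires $\Omega(D+n/\sqrt b)$ rounds if $D\ge n^\epsilon$. Both bounds hold for unweighted directed instances, and also for undirected instances with positive weights.
\end{theorem}

\begin{theorem}\label{thm:apxlb}
Let $1\le t\le n$ be an integer, $1\le\alpha<2t+1$, and $D\ge4\lceil\log n\rceil$. An $\alpha$-approximation of APSP on undirected instances requires $\Omega(D+\tau_t(n,B)/\log n)$ rounds.
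\end{theorem}

The term $\Omega(D)$ is immediate in both. Take a path $v_0,\dots,v_D$ and attach all other nodes to $v_1$. The output of $v_D$ depends on the direction of the arc on $\{v_0,v_1\}$, or, in the undirected case, on the weight of that edge.

For the other terms we use one family of networks. Let $m=\lfloor n/2\rfloor$, and let $k,L,g\ge1$ and $q\ge2$ be integers with $8kL\le n\le q^g$. The nodes are arranged in columns $0,\dots,2L-1$.
\begin{itemize}
\item There are $k$ \emph{rows}. Row $j$ is a path $u_{j,0},\dots,u_{j,2L-1}$, with $u_{j,c}$ in column $c$.
\item Column $c$ has a \emph{spine} node $y_c$, adjacent to every $u_{j,c}$. For each level $0\le r<g$, there is an edge $\{y_c,y_{c+q^r}\}$ whenever $q^r$ divides $c$ and $c+q^r<2L$.
\item Column $0$ also has \emph{sources} $a_1,\dots,a_m$ and enough padding nodes to reach $n$ nodes in total. All of these are adjacent to $y_0$. There is room for them, since $2L(k+1)\le n/2$.
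\item \emph{Input edges} join sources to row nodes in columns smaller than $L$.
\end{itemize}
Clearing the base-$q$ digits of $c$, starting from the lowest, leads from $y_c$ to $y_0$ in at most $g(q-1)$ edges. So the diameter is at most $2gq$.

\begin{lemma}\label{lem:cut}
Let $\mathcal F$ be a set of instances on such networks that differ only in their input edges. Suppose that no list of outputs of the last column is correct for two members of $\mathcal F$, and that $\log|\mathcal F|\ge2gBL$. Then an algorithm that succeeds with probability at least $2/3$ on each member needs at least $L$ rounds.
\end{lemma}

\begin{proof}
Fix the random bits, and let $R_i$ be the set of nodes in columns $L+i$ and higher. The initial states in $R_0$ are the same in all instances. For $i\ge1$, an edge from a node outside $R_{i-1}$ to a node of $R_i$ skips a column and is not an input edge. So it joins two spine nodes, and there is at most one such edge per level. The states in $R_i$ after round $i$ are therefore determined by the states in $R_{i-1}$ after round $i-1$ and at most $g$ messages.

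A message has at most $2^{B+1}\le2^{2B}$ possible values. After $L-1$ rounds, the last column thus has at most $2^{2gB(L-1)}\le|\mathcal F|/2$ possible lists of outputs. So it is correct on at most half of $\mathcal F$. Averaging over the random bits gives an instance with success probability at most $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Let $2\le L\le n/8$ and $k=\lfloor n/(8L)\rfloor$. For every source $a_i$ and every row $j$, choose $f_{ij}\in\{0,\dots,L-1\}$ and insert the input edge $\{a_i,u_{j,f_{ij}}\}$. The family $\mathcal F$ of all choices satisfies
\begin{equation}\label{eq:entropy}
\log|\mathcal F|=mk\log L\ge\frac{n^2\log L}{48L}.
\end{equation}

In the unweighted directed version, input edges point away from the sources and row edges point to higher columns. Edges between spine nodes carry both arcs, and all other edges point into the spine. No arc leaves the spine, so $\dist(a_i,u_{j,2L-1})=2L-f_{ij}$.

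In the undirected version, row edges have weight $1$, input edges have weight $2L$, and all other edges have weight $4L$. The path from $a_i$ along row $j$ to $u_{j,2L-1}$ has weight $4L-1-f_{ij}$. Every other simple path between these nodes uses an edge of weight $4L$ or at least two input edges, so it is heavier.

In both versions the outputs of the last column determine all the $f_{ij}$. By Lemma~\ref{lem:cut} and~\eqref{eq:entropy}, $L$ rounds are necessary whenever
\begin{equation}\label{eq:cond}
96\,gBL^2\le n^2\log L.
\end{equation}

For the first bound, take $q=2$, $g=\lceil\log n\rceil$ and $L=\lfloor n/(10\sqrt{gB})\rfloor$. The diameter is at most $4\lceil\log n\rceil$. If $L\ge2$ then~\eqref{eq:cond} holds, and otherwise the bound $\Omega(D)$ suffices.

For the second bound we may assume $n/\sqrt b\ge n^\epsilon$, since otherwise $\Omega(D)$ again suffices. Take $g=\lceil2/\epsilon\rceil$ and $q=\lceil n^{1/g}\rceil$, so that the diameter is at most $n^\epsilon$ for large $n$. Let $L=\lfloor\eta n/\sqrt b\rfloor$ with $\eta=\sqrt{\epsilon/(384g)}$. For large $n$ we have $\log L\ge(\epsilon/2)\log n$. As $B\le2b\log n$,
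\[
96\,gBL^2\le192\,g\eta^2n^2\log n=(\epsilon/2)\,n^2\log n\le n^2\log L.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:apxlb}]
Write $\tau=\tau_t(n,B)$. Take $q=2$, $g=\lceil\log n\rceil$, $L=\lfloor\tau/(32g)\rfloor$ and $k=\lceil2n/\tau\rceil$. We may assume $L\ge1$, since otherwise $\Omega(D)$ suffices. The first term of the minimum in~\eqref{eq:tau} gives $\tau\le n+n/B\le2n$. Hence $k\le4n/\tau$ and $8kL\le n$. Moreover $n/k\le\tau/2$, so~\eqref{eq:tau} yields $z_t(n,k)\ge\tau B/2$. Since $n\le3m$, inequality~\eqref{eq:sub} gives
\[
z_t(m,k)\ge\tau B/6\ge2gBL.
\]
Let $Q$ be a bipartite graph between the sources and the rows that has $z_t(m,k)$ edges and no cycle of length at most $2t$. For each $X\subseteq E(Q)$, form the instance whose input edges are $\{a_i,u_{j,0}\}$ for $(i,j)\in X$. Row edges have weight $0$, input edges have weight $1$, and all other edges have weight $2t+1$.

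Let $(i,j)\in E(Q)$. If $(i,j)\in X$, then $\dist(a_i,u_{j,2L-1})=1$. Otherwise, any path between these two nodes that uses only row and input edges yields a path in $X$ from source $i$ to row $j$. Together with $(i,j)$ it closes a cycle of $Q$, which has at least $2t+2$ edges. So the distance is at least $2t+1$. As $\alpha<2t+1$, the outputs of the last column determine $X$. There are $2^{z_t(m,k)}$ instances, and Lemma~\ref{lem:cut} shows that $L$ rounds are necessary.
\end{proof}

\begin{corollary}\label{cor}
For $D\ge4\lceil\log n\rceil$, the randomized complexity of $\alpha$-approximate APSP on undirected instances is $\widetilde\Theta(D+n/\sqrt B)$ if $1\le\alpha<3$, it is $\widetilde\Theta(D+n/B+n^{3/4}/\sqrt B)$ if $3\le\alpha<5$, and it is $\widetilde\Theta(D+n/B)$ if $\alpha=2\lceil\log n\rceil-1$.
\end{corollary}

\begin{proof}
By Theorems~\ref{thm:apx} and~\ref{thm:apxlb}, we only have to evaluate~\eqref{eq:tau}. The extremal bounds used below are classical; see~\cite{FS}. Clearly $z_1(n,k)=nk$, so $\tau_1=\Theta(1+n/\sqrt B)$.

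The K\H{o}v\'ari--S\'os--Tur\'an bound gives $z_2(n,k)\le n+k\sqrt n$, and projective planes give $z_2(n,n)=\Omega(n^{3/2})$. Keeping the $k$ vertices of largest degree on one side shows that $z_2(n,k)=\Omega(k\sqrt n)$ for $k\le n$. Hence $z_2(n,k)=\Theta(n+k\sqrt n)$ and $\tau_2=\Theta(1+n/B+n^{3/4}/\sqrt B)$.

Finally, an $N$-vertex graph without cycles of length at most $2t$ has at most $N^{1+1/t}+N$ edges. For $t=\lceil\log n\rceil$ this gives $z_t(n,k)=\Theta(n)$ and $\tau_t=\Theta(1+n/B)$.
\end{proof}

\section{Conclusion}
The linear speedup of APSP extends to weighted directed graphs, up to logarithmic factors, as long as shortest paths have few arcs. In general the speedup is only the square root of the bandwidth, and on undirected graphs a better one first becomes possible at approximation ratio $3$.

Three questions remain. Our bounds for weighted graphs differ by polylogarithmic factors when $b<\log^4n$ or when $D$ is subpolynomial. Our weighted algorithm is deterministic only for $b\ge n$. Our lower bounds assume at least logarithmic diameter, so the tradeoff on networks of constant diameter is not determined here.

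\end{document}
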